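# A short proof of the geometrical interpretation of the Hungarian method

Claude

*Autonomous unpublished manuscript*

We give a short proof of Schmid's description of the Hungarian method for the dual transportation problem. A minimal covering of the zeros of a reduced cost matrix is a direction of steepest descent in the maximum norm. The reduction-step along a descending covering crosses a face whose dimension is one less than the covering number. The first statement is obtained from a single integral of coverings, with no appeal to duality or to the integrality of a polyhedron. The matrix need not have a zero in every row and column.

## 1. Introduction

The Hungarian method of Kuhn [6] alternates between covering the zeros of a reduced cost matrix and changing that matrix according to the covering. Schmid [8] explained both steps in terms of the polyhedron of dual feasible solutions. Assuming a zero in every row and column, he showed that a minimal covering which lowers the objective is a direction of steepest descent [8, Theorem 5.4 and Corollary 5.5]. He also found the dimension of the face crossed by the ensuing step [8, Theorem 5.1]. Related descriptions of dual network algorithms by steepest ascent are given in [5] and [4].

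We shall prove both results from the definitions and without that assumption. Schmid's proof of the first one reduces the choice of a direction to a linear program on the unit cube, and then uses the integrality of its vertices. We need neither stage: every direction is an integral of coverings, and those which lower the objective occur only on an interval of length one. The use of level sets is classical, and Section 6 separates what is borrowed from what is saved. We also determine all directions of steepest descent, which corrects the wording of [8, Theorem 5.4].

## 2. The dual transportation problem

Let $a_1,\dots,a_m$ and $b_1,\dots,b_n$ be positive reals with $\sum_i a_i=\sum_j b_j=r$, and let $C=(c_{ij})$ be a nonnegative real $m\times n$ matrix. The dual transportation problem asks for the maximum of $\sum_i a_iu_i+\sum_j b_jv_j$ subject to $u_i+v_j\le c_{ij}$.

As in [8] we pass to the reduced costs $a_{ij}=c_{ij}-u_i-v_j$. Let $\mathcal D$ be the linear space of matrices $W=(w_{ij})$ of the form

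$$w_{ij}=p_i-q_j\qquad (p\in\mathbb R^m,\ q\in\mathbb R^n). \tag{2.1}$$

For any real $m\times n$ matrix $W$ put

$$\varphi(W)=\frac1r\sum_{i,j}a_ib_jw_{ij},\qquad \|W\|=\max_{i,j}|w_{ij}|. \tag{2.2}$$

The functional $\varphi$ is linear, and it is positive on nonzero matrices $W\ge0$. Inequalities between matrices are meant entrywise.

For $A=(a_{ij})$ as above, $\varphi(A)=\varphi(C)-\sum_i a_iu_i-\sum_j b_jv_j$. So the dual problem takes the following form.

**Problem D.** Minimize $\varphi(A)$ over all $A\in C+\mathcal D$ with $A\ge 0$.

The polyhedron studied in [8] is

$$\mathcal M=\{A\in C+\mathcal D:\ A\ge0,\ \varphi(A)\le\varphi(C)\}.$$

We write $\mathcal M_+$ for its subset on which $\varphi(A)<\varphi(C)$.

## 3. Faces of the polyhedron

For $A\in\mathcal M$ let $G_A$ be the bipartite graph whose vertices are the rows and the columns, with row $i$ joined to column $j$ when $a_{ij}=0$. Let $\sigma(A)$ be the number of its components, isolated vertices included.

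If $A\in\mathcal M_+$, the inequalities tight at $A$ are those given by its zeros. Hence $A$ lies in the relative interior of the face

$$\mathcal S_A=\{B\in\mathcal M:\ b_{ij}=0\text{ whenever }a_{ij}=0\}.$$

The following count is known (cf. also [3, Proposition 17]). We include the usual linear algebra for completeness.

**Theorem 3.1** (cf. [8, Theorem 3.4]). *If $A\in\mathcal M_+$, then $\dim\mathcal S_A=\sigma(A)-1$.*

**Proof.** Let $V$ be the space of those $W\in\mathcal D$ which vanish at the zeros of $A$. Then $\mathcal S_A\subset A+V$. Also $A+W\in\mathcal S_A$ for all sufficiently small $W\in V$, since the remaining inequalities are strict at $A$. Thus $\dim\mathcal S_A=\dim V$.

Regard $(p,q)$ as a function on the vertices of $G_A$. The matrix (2.1) belongs to $V$ exactly when this function is constant on each component, and it is zero exactly when the function is constant. Hence $\dim V=\sigma(A)-1$. ∎

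## 4. Coverings and reduction-steps

A *covering* of $A\in\mathcal M$ is a matrix $Z$ with entries

$$z_{ij}=x_i-y_j,\qquad x_i,y_j\in\{0,1\},\qquad y_j\le x_i\ \text{ whenever } a_{ij}=0. \tag{4.1}$$

The last condition says that the rows with $x_i=1$ and the columns with $y_j=0$ together contain all zeros of $A$. The total weight of these rows and columns is $r+\varphi(Z)$.

Let $\gamma(A)$ be the least value of $\varphi$ on the finitely many coverings of $A$. A covering attaining this value is called *minimal*. The zero matrix is a covering, so $\gamma(A)\le0$.

*Covering-step:* Find a minimal covering $Z$ of $A$.

*Reduction-step:* Given a covering $Z$ with $\varphi(Z)<0$, replace $A$ by $A+\alpha Z$, where

$$\alpha=\min\{a_{ij}:\ z_{ij}=-1\}. \tag{4.2}$$

The set in (4.2) is nonempty because $\varphi(Z)<0$, and $\alpha>0$ by (4.1). Therefore $A+\beta Z\in\mathcal M_+$ for $0<\beta\le\alpha$, whereas $A+\beta Z$ has a negative entry for $\beta>\alpha$.

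Let $G_A^Z$ be the graph obtained from $G_A$ by keeping all vertices and only the edges with $z_{ij}=0$. The number of its components is the *covering number* $\mu_Z(A)$. This agrees with the definition $\sigma(A_1)+\sigma(A_2)$ in [8], where $A_1$ and $A_2$ are the submatrices given by $x_i=y_j=0$ and by $x_i=y_j=1$. Indeed, $G_A^Z$ is the disjoint union of their graphs.

## 5. Geometrical interpretation

We begin with the reduction-step, for which the argument is that of [8].

**Theorem 5.1** (cf. [8, Theorem 5.1]). *Let $Z$ be a covering of $A\in\mathcal M$ with $\varphi(Z)<0$. The open segment from $A$ to $A+\alpha Z$ lies in the relative interior of a face of dimension $\mu_Z(A)-1$, and $A+\alpha Z$ lies on the relative boundary of that face.*

**Proof.** For $0<\beta<\alpha$ we have $a_{ij}+\beta z_{ij}=0$ if and only if $a_{ij}=z_{ij}=0$. So all these matrices $A+\beta Z\in\mathcal M_+$ have the graph $G_A^Z$ and determine the same face. Theorem 3.1 gives its dimension. The segment cannot be prolonged in $\mathcal M$ beyond $A+\alpha Z$, so this point is on the relative boundary. ∎

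A *normed direction* at $A\in\mathcal M$ is a matrix $W$ with $\|W\|\le1$ such that $A+\varepsilon W\in\mathcal M$ for some $\varepsilon>0$. It is of *steepest descent* if it minimizes $\varphi$ among the normed directions at $A$. Every normed direction satisfies

$$W\in\mathcal D,\qquad \|W\|\le1,\qquad w_{ij}\ge0\ \text{ whenever }a_{ij}=0. \tag{5.1}$$

Conversely, if (5.1) holds and $\varphi(W)\le0$, then $A+\varepsilon W\in\mathcal M$ for small $\varepsilon>0$. In particular every minimal covering is a normed direction.

We write $[P]$ for $1$ or $0$ according as the statement $P$ is true or false.

**Theorem 5.2** (cf. [8, Theorem 5.4 and Corollary 5.5]). *Every minimal covering of $A\in\mathcal M$ is a normed direction of steepest descent at $A$.*

**Proof.** Let $W=(p_i-q_j)$ be a normed direction at $A$. We must show that $\varphi(W)\ge\gamma(A)$. For real $t$ define $Z(t)$ by

$$z_{ij}(t)=[p_i>t]-[q_j>t].$$

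This is a covering, because $q_j\le p_i$ whenever $a_{ij}=0$. Integrating each entry, a step function with bounded support, we get

$$W=\int_{-\infty}^{\infty}Z(t)\,dt. \tag{5.2}$$

Put $s=\min_i p_i$. Since $\|W\|\le1$, every $q_j$ is at most $s+1$. An entry $z_{ij}(t)$ is negative only when $p_i\le t<q_j$, so $Z(t)\ge0$ for $t$ outside $[s,s+1]$. Therefore

$$\varphi(W)=\int_{-\infty}^{\infty}\varphi(Z(t))\,dt\ \ge\ \int_s^{s+1}\varphi(Z(t))\,dt\ \ge\ \gamma(A). \qquad ∎ \tag{5.3}$$

The case of equality describes all directions of steepest descent.

**Corollary 5.3.** *The normed directions of steepest descent at $A\in\mathcal M$ are exactly the convex combinations of the minimal coverings of $A$.*

**Proof.** Such a combination satisfies (5.1) and has value $\gamma(A)\le0$, so it is of steepest descent.

Conversely, if $W$ is of steepest descent, both inequalities in (5.3) are equalities. The first forces $Z(t)=0$ for almost all $t$ outside $[s,s+1]$. The second forces $Z(t)$ to be minimal for almost all $t$ in $[s,s+1]$. By (5.2), $W$ is an average of minimal coverings. ∎

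**Corollary 5.4** (cf. [8, Corollary 5.6]). *A matrix $A\in\mathcal M$ solves Problem D if and only if $\gamma(A)=0$.*

**Proof.** If $\gamma(A)<0$, a reduction-step improves $A$. If some feasible $B$ has $\varphi(B)<\varphi(A)$, then $B\in\mathcal M$, and $W=(B-A)/\|B-A\|$ is a normed direction at $A$. Theorem 5.2 gives $\gamma(A)\le\varphi(W)<0$. ∎

**Remark 5.5.** As worded, [8, Theorem 5.4] asserts that *each* direction of steepest descent has a Boolean representation. Its proof is directed at the existence of one such direction, and existence is all that its corollaries use. By Corollary 5.3 the literal assertion holds exactly when the minimal covering matrix is unique.

Uniqueness can fail. Take $a=(2,1,1)$, $b=(1,1,2)$ and

$$A=C=\begin{pmatrix}0&1&1\\0&0&1\\1&1&0\end{pmatrix}.$$

The coverings are given by $y_i\le x_i$ $(i=1,2,3)$ and $y_1\le x_2$. They satisfy

$$\varphi(Z)=(2x_1-y_1)+(x_2-y_2)+(x_3-2y_3)\ge0+0-1.$$

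Equality holds just for $x=y=(0,0,1)$ and $x=y=(0,1,1)$. The mean of these two coverings is of steepest descent and has the entry $-\tfrac12$ in position $(1,2)$. Their covering numbers are $2$ and $3$. So one reduction-step follows an edge, while the other crosses a two-dimensional face.

## 6. Level sets and earlier proofs

The proof of steepest descent in [8] has four stages:

1. The vectors $p$ and $q$ are shifted into $[0,2]^m$ and $[-1,1]^n$.
2. The vector $q$ is eliminated by $q_j=\min\{p_i: a_{ij}=0\}$, which requires a zero in each column.
3. The entries of $p$ are cut off at $1$.
4. The resulting linear program is stated to have only Boolean vertices.

Standard methods supply the last stage. The shortest one known to us rounds a point of the unit cube at a random threshold, as for vertex covers in bipartite graphs [2]. The decomposition of a vector into its level sets, which we use in (5.2), is the same idea. It underlies the Lovász extension [7] and the theory of L-concave functions, in which Hassin's dual algorithm [5] is recognized as steepest ascent along zero-one vectors (see [4]). It also appears in the description of tropical segments [3, Proposition 3]. Zero-one edge directions of dual transportation polyhedra are studied in [1]. We claim no novelty for this decomposition or for the dimension count of Section 3.

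Rounding in the cube leaves a further task, because the norm in Schmid's theorem bounds the differences $p_i-q_j$ and not the vectors $p$ and $q$. One must first show that the problem can be confined to the cube. The proof of Theorem 5.2 avoids this by applying the decomposition to the given $p$ and $q$ on the whole real line. The norm is then used once, to bound the length of the interval on which $Z(t)$ can have a negative entry. Stages 1–3 disappear, together with the assumption on the zeros of $A$, and stage 4 is replaced by the identity (5.2).
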